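# Finding Graphs without a Sparsity Promise: Near-Best Sparse Approximation with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted graph with $n$ vertices and at most $m$ edges can be found in polynomial time with $\mathcal O(m\log n/\log m)$ additive queries, which is optimal (Choi, 2013). We show that the promise on the number of edges can be dropped at no asymptotic cost. For a graph with any number of edges and arbitrary real weights, the same number of queries yields, in polynomial time, a graph with at most $m$ edges whose error is within a factor $1+\varepsilon$ of the best possible. The guarantee holds in $\ell_1$ and $\ell_2$ simultaneously, and it extends to uniform hypergraphs of any fixed rank.

The main step is the corresponding result for coin weighing. For $m=n^{\Omega(1)}$, it gives stable sparse recovery from $\mathcal O(m)$ subset sums. The best published bounds are $\mathcal O(m\log(n/m))$ for subset sums and $\mathcal O(m\log\log(n/m))$ for unrestricted adaptive linear measurements. We also obtain near-best $m$-term Fourier approximations of 2-bounded pseudo-Boolean functions.

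**Keywords:** Graph finding, coin weighing, adaptive sparse recovery, Fourier coefficients, query complexity

## 1. Introduction

**Graph finding.** A hidden $d$-uniform hypergraph on $[n]$ assigns a real weight $w_e$ to each $d$-set $e$. Its edges are the sets of non-zero weight, and graphs are the case $d=2$. An *additive query* returns the total weight inside a vertex set. A *cross-additive query* names $d$ disjoint sets and returns the weight of the edges with one vertex in each. By inclusion–exclusion, it costs at most $2^d$ additive queries.

The problem is well understood under the promise that there are at most $m$ edges. Choi and Kim (2010) and Bshouty and Mazzawi (2010b, 2011) proved that $\Theta(m\log n/\log m)$ queries are necessary and sufficient. Choi (2013) attained this bound in polynomial time for graphs with arbitrary real weights. His algorithms are now subroutines in optimal connectivity algorithms (Liao and Chakrabarty, 2024; Chakrabarty and Liao, 2026).

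These methods depend on the promise. They test whether a weight is exactly zero, and they extract about $\log m$ bits from a typical answer. A background of light edges defeats both steps. For non-adaptive algorithms the loss is unavoidable: approximating a vector of length $N$ requires $\Omega(m\log(N/m))$ linear measurements of any kind (Do Ba et al., 2010). One may therefore suspect that the factor $\log m$ can be saved only for exactly sparse inputs. We show that an adaptive algorithm saves it for every input.

For a vector $w$, let $\mathrm{Err}_p(w)$ be the sum of $|w_e|^p$ over all coordinates except the $m$ of largest absolute value. We call $\hat w$ an *$\varepsilon$-approximation* of $w$ if it has at most $m$ non-zero coordinates and

$$\sum_e|w_e-\hat w_e|^p\le(1+\varepsilon)\,\mathrm{Err}_p(w)\qquad\text{for all }0<p\le2 .$$

Throughout, $d$ and $0<\varepsilon<1/2$ are fixed, and $m$ lies between 2 and the number of coordinates.

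**Problem 1 (Approximate graph finding)** Input: $m$, and query access to a $d$-uniform hypergraph on $[n]$ with any number of edges and arbitrary real weights. Output: an $\varepsilon$-approximation of its weight vector.

**Theorem 1** *A randomized adaptive polynomial time algorithm solves Problem 1 with probability at least $1-\varepsilon$, using $\mathcal O\big(\frac{m\log n}{\log m}\big)$ cross-additive or additive queries.*

If there are at most $m$ edges, an $\varepsilon$-approximation is the hypergraph itself. The lower bound for exact recovery thus shows that Theorem 1 is optimal for all $m$. When $m\le n^{d-\Omega(1)}$, we know of no earlier algorithm for Problem 1 with $o(m\log n)$ queries.

**Coin weighing.** The case $d=1$ is coin weighing with a spring scale in which *every* coin may deviate from the nominal weight. It is also the stable sparse recovery problem, with measurements restricted to subset sums.

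Non-adaptive methods use $\mathcal O(m\log(n/m))$ weighings (Berinde et al., 2008; Gilbert et al., 2012). With adaptivity and arbitrary real coefficients, Indyk, Price and Woodruff (2011) obtained the $\ell_2$ guarantee from $\mathcal O(m\log\log(n/m))$ measurements. Nakos et al. (2018) improved the dependence on $\varepsilon$ and treated other norms. Price and Woodruff (2013) proved a lower bound of $\Omega(m+\log\log n)$ in that model.

**Problem 2 (Approximate coin weighing)** Input: $m$, and $n$ coins with arbitrary real weights. Output: an $\varepsilon$-approximation of the weight vector.

**Theorem 2** *A randomized adaptive polynomial time algorithm solves Problem 2 with probability at least $1-\varepsilon$, using $\mathcal O\big(\frac{m\log n}{\log m}\big)$ weighings.*

This is again optimal for all $m$. For $m=n^{\Omega(1)}$ the bound is $\mathcal O(m)$, which is optimal even among algorithms that may use arbitrary linear measurements.

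**Finding Fourier coefficients of pseudo-Boolean functions.** A function $f:\{-1,1\}^n\to\mathbb R$ is *2-bounded* if it has degree at most two. Choi (2013) recovers such a function when it has at most $m$ Fourier terms. We allow any number of terms.

**Problem 3 (Fourier approximation)** Input: $m$, and evaluation access to a 2-bounded function $f$. Output: a function $g$ with at most $m$ non-constant Fourier terms such that $\mathrm E(f-g)^2$, under the uniform distribution, is at most $1+\varepsilon$ times its minimum over all such functions.

**Theorem 3** *A randomized adaptive polynomial time algorithm solves Problem 3 with probability at least $1-\varepsilon$, using $\mathcal O\big(\frac{m\log n}{\log m}\big)$ evaluations.*

As in Choi (2013), answers are exact and arithmetic on reals has unit cost. Our constants are very large, and we do not optimize them.

Section 2 collects the tools. Section 3 gives the main coin weighing procedure. Section 4 extends it to hypergraphs and proves the three theorems.

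## 2. Preliminaries

### 2.1. Signed Queries and Load

Logarithms are to base 2. A *signed query* asks for $\sum_jx_jw_j$ with $x_j\in\{-1,0,1\}$. It costs two weighings. For $\theta>0$, the *load* of $w$ is

$$\Phi_\theta(w)=\sum_j\min(1,w_j^2/\theta^2),$$

and coordinate $j$ is *$\theta$-heavy* if $|w_j|\ge\theta$. For $\theta=0$, heavy means non-zero and $\Phi_0(w)$ is the size of the support. We write $\Gamma(K,n)=K(1+\log n/\log K)$.

**Lemma 4** *Let $Z=\sum_j\xi_jw_j$, where $\xi_j\in\{-1,0,1\}$ is non-zero with probability $p_j$.*

*(a) If $\mathrm E\xi_j\xi_k=0$ for $j\ne k$ and $\theta>0$, then $\mathrm E\min(1,Z^2/\theta^2)\le\sum_jp_j\min(1,w_j^2/\theta^2)$.*

*(b) If the $\xi_j$ are independent and symmetric, all $p_j$ equal $p$, and $p\,\Phi_\theta(w)\ge4$ for some $\theta\ge0$, then $\Pr[|Z|>\theta]\ge1/32$.*

**Proof** See Appendix A. ■

We use Hoeffding's inequality and three other standard bounds.

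- *Chernoff.* A sum of independent $[0,1]$-valued variables with mean at most $v$ is at least $t$ with probability at most $(ev/t)^t$.
- *Bennett.* Let $Z$ be a sum of independent centered variables bounded by $b$ in absolute value, with variance at most $v$. Then $\Pr[|Z|\ge t]\le2(ev/(bt))^{t/b}$.
- *Dvoretzky–Kiefer–Wolfowitz (DKW).* The empirical distribution function of $s$ independent samples is uniformly within $\beta$ of the true one, except with probability $2e^{-2s\beta^2}$.

### 2.2. A Stable Fourier-Based Search Matrix

The next lemma is a stable form of the search matrices of Lindström (1965) and Bshouty (2009). Ordering the columns by weight is due to Bshouty and Mazzawi (2010a). The spacing by powers of 4 in the proof follows Choi (2013).

**Lemma 5** *Let $q=2^\nu$ and $Q\le\nu q/4$. There is an explicit $q\times Q$ matrix $A$ with entries in $\{-1,0,1\}$ and the following property. Suppose that $|u_1|\ge\dots\ge|u_Q|\ge\lambda>0$, that $b\in\{0,1\}^Q$, and that*

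$$|y_s-b_su_s|\le\beta\ \text{ for all }s,\qquad \|z-Ay\|_\infty\le\beta,\qquad \beta<\frac{\lambda}{6q(Q+1)} .$$

*Then $b$ can be computed from $u$ and $z$ in polynomial time.*

**Proof** See Appendix A. ■

### 2.3. Spreading

Let $y\in\mathbb R^N$ consist of signed sums over pairwise disjoint sets of coins, where $N$ is a power of two. Let $H$ be an $N\times N$ Hadamard matrix and $D$ a diagonal matrix of fresh random signs. The entries of $DHy$ are again signed sums. We call them the *spread* of $y$.

From a perturbed spread $z=DHy+e$, we estimate $y$ by $H^\top Dz/N$. The error is $H^\top De/N$. Each of its coordinates is at most $\|e\|_\infty$ in absolute value. If $e$ is fixed before $D$ is drawn, a given coordinate exceeds $t$ in absolute value with probability at most

$$2\exp\big(-Nt^2/(2\|e\|_\infty^2)\big).\tag{1}$$

Spreading therefore acts like amplification by $\sqrt N$. This is the principle behind Hotelling's (1944) weighing designs.

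## 3. Coin Weighing Algorithm

Our main task is to find most of the heavy coins of a vector with bounded load.

**Proposition 6** *There is a constant $C$ and a randomized polynomial time algorithm with the following property. Given $\theta\ge0$, $0<\delta\le1/2$ and an integer $K\ge\delta^{-C}$, it makes at most $\delta^{-C}\Gamma(K,n)$ signed queries. It reports at most $\delta^{-C}K$ coins with their exact weights. If $\Phi_\theta(w)\le K$, the expected number of unreported $\theta$-heavy coins is at most $\delta K$.*

### 3.1. Algorithm Overview and Main Ideas

We give every coin a random address and run many searches, each learning the address of one heavy coin. Once a search knows $\ell$ address bits, the other coins that match those bits typically contribute only $2^{-\Omega(\ell)}$. As in Indyk et al. (2011), lower noise allows faster progress. Here Lemma 5 gives a group of such searches $\Omega(\ell)$ more bits each, at a constant number of queries per search.

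Reaching $\ell=\log K$ in this way takes $\Theta(\log\log K)$ levels, each costing $\Theta(K)$ queries. To remove this factor, we let unboundedly many levels use the *same* queries.

**Superposition.** Higher levels are spread more widely, so they can treat the lower levels in the same queries as noise. Once the higher-level searches have ended, their coins are known and weighed exactly. We then subtract those coins from the old answers, which uncovers the lower levels. This is a form of superposition coding with successive cancellation (Cover, 1972). In a noiseless setting, Martinsson and Su (2024) removed a $\log\log$ factor for Mastermind by combining searches of different depths.

**Scheduling.** A search cannot read an answer until all higher-level searches sharing it have ended. A lexicographic schedule provides these delays and wastes only a constant factor.

**Unbounded weights.** A very heavy coin at a low level could drown a higher level. We therefore process searches in decreasing order of their initial weight. Cancellation can hide a large coin from this ordering, so we first screen for such coins.

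**Confining failures.** Low-level searches fail with constant probability, and high-level queries involve many searches. Each level therefore begins with a test that removes searches that have lost their coin. Moreover, only widely separated levels share queries. This lets us bound the failures by a downward induction on the level.

### 3.2. Algorithm Description

We assume $K\le n$, since otherwise we weigh each coin. We also scale so that $\theta=1$. The threshold is used in only one comparison, of the form $|x|>3\theta/4$ for a signed sum $x$. Hence the run with $\theta=0$ coincides with the run for every sufficiently small $\theta>0$, and needs no separate analysis.

**Parameters.** Let $\ell_1$ be the larger of $\lceil3\log(1/\delta)\rceil$ and a sufficiently large absolute constant. Choosing $C$ large ensures that $K$ is large and that $\ell_1\le\log K$. For $i\ge1$, put $\nu_i=\lfloor\ell_i/1600\rfloor$ if $\ell_i\le\log K$, and $\nu_i=\nu_{i-1}$ otherwise. Let $r_i$ be the largest power of two not exceeding $\nu_i/4$, and set

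$$q_i=2^{\nu_i},\qquad Q_i=r_iq_i,\qquad \ell_{i+1}=\ell_i+r_i .$$

Let $L$ be the last level with $\ell_L\le\log K$, and $L^*$ the first with $\ell_{L^*}\ge4\log n$. We always have $\ell_{i+1}\le2\ell_i$, and $r_i=\Omega(\ell_i)$ for $i\le L$. Consequently

$$L=\mathcal O(\log\log K),\qquad L^*-L=\mathcal O(\log n/\log K).$$

Put $N_i=q_i^{14}$ for $i\le L$ and $N_i=1$ otherwise, and let $M_i=N_iQ_i$. Every $M_i$ divides $M_L$. Fix an absolute constant $R\ge2$ such that $\ell_{i+R-1}\ge40\ell_i$ whenever $i+R\le L$. Then

$$M_i\le2^{\ell_i/100}\ \text{ for all }i,\qquad \sum_{k\le i-R}M_k\le q_i\ \text{ for }i\le L.\tag{2}$$

Here and below, we freely use inequalities that hold once $\ell_1$ is large.

**Cells.** Each coin $j$ independently receives a uniform sign $\sigma_j$, a uniform bucket in $[K]$, and a uniform string of $\ell_{L^*}$ bits. Write $a_j=\sigma_jw_j$ and $a(T)=\sum_{j\in T}a_j$.

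A *level-$i$ cell* is the set of coins with a given bucket and given first $\ell_i$ bits. For such a cell $T$, with $i<L^*$, let $T^{(t)}$ be the set of its coins whose bit $\ell_i+t$ is 1. The sets $T,T^{(1)},\dots,T^{(r_i)}$ are the *pieces* of $T$.

**Searches and cohorts.** Each level-1 cell is the *root* of one *search*. A search maintains a current cell inside its root. We weigh all roots and sort the searches by non-increasing $|a(T)|$. A search is initially *active* if $|a(T)|>3/4$.

Let $\mathcal C=\prod_{h=1}^{2L-1}[2^h]$, ordered lexicographically. Its size is $K^{o(1)}$. Let $M$ be the least multiple of $M_L$ with $|\mathcal C|M\ge K2^{\ell_1}$. Append inactive dummy searches to reach a total of

$$U=|\mathcal C|M\le2K2^{\ell_1}.$$

Cut the sorted list into consecutive *cohorts* of $M$ searches, indexed by $\mathcal C$. The *scale* $\Lambda_c$ of cohort $c$ is the least value of $|a(T)|$ over its initially active roots. Scales exceed $3/4$ and do not increase with $c$. A cohort without active searches contributes only zeros.

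**Screening.** Every cohort except the first is screened in stages $i=1,\dots,L$. Let $\lambda$ be the scale of the preceding cohort. In stage $i$, divide the cohort into $\lceil M/\ell_i^2\rceil$ batches of at most $\ell_i^2$ searches. For each batch, make $3\ell_i$ queries with fresh uniform signs on the coins of its active roots. Deactivate the whole batch if some answer exceeds $q_i\lambda$ in absolute value.

**Jobs.** At level $i$, a cohort is divided into *blocks* of $M_i$ searches, and each block into $N_i$ *groups* of $Q_i$ searches. For $i<L^*$, cohort $c$ performs two jobs. Each job needs estimates of $Q_i$ signed sums per group.

- *Job $2i-1$ (test).* For each active search, obtain an estimate $u$ of $a(T)$, where $T$ is its current cell. The sum for an inactive search is empty. The search *passes* if $|u|\ge\kappa_i\Lambda_c$, where $\kappa_i=\frac12+\frac1{\ell_i}$. Otherwise it is deactivated.
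- *Job $2i$ (split).* Order the active searches of each group by non-increasing $|u|$. For each $t\le r_i$, estimate the $q_i$ entries of $Ay$, where $y$ lists the values $a(T^{(t)})$ of these searches. The decoder of Lemma 5 gives one bit per search for each $t$. Each search moves to the level-$(i+1)$ cell specified by its $r_i$ new bits.

For $i>L$, these sums are queried directly. For $i\le L$, we do the following for each block and each $s\le Q_i$: take the $s$-th sums of its $N_i$ groups and form their spread. This turns a job into a list of $M$ signed sums, $M_i$ for each block. Each of them involves at most one piece from each search of its block.

**Schedule.** *Times* are the elements of $\prod_{h=1}^{2L-1}[2^h+1]$, in lexicographic order. Let $\mathbf e_h$ denote the unit vectors. Job $h\le2L$ of cohort $c$ is scheduled at time

$$\tau(c,h)=c+\mathbf e_1+\dots+\mathbf e_{h-1}.$$

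Jobs scheduled at the same time come from different cohorts, so they involve disjoint sets of coins. Their lists can therefore be added entry by entry, and the results are still signed queries.

---

**procedure** FIND-HEAVY-COINS

1. Weigh the roots, form the cohorts, and screen them.
2. **For** each time $\tau$, in order:
   - (a) For every job $(c,h)$ scheduled at $\tau$ with $h>1$, call DECODE$(c,h-1)$.
   - (b) Form the lists of the jobs scheduled at $\tau$. For each residue modulo $2R$, add the lists whose job numbers have that residue, and ask the resulting $M$ queries.
   - (c) If a job $(c,2L)$ is scheduled at $\tau$, call DECODE$(c,2L)$ and then FINISH$(c)$.

**procedure** DECODE$(c,h)$

1. From the stored answers for this job, subtract the contributions of the coins reported by earlier cohorts.
2. Undo the spreading as in Section 2.3, and complete the job with the resulting estimates.

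**procedure** FINISH$(c)$

1. Perform the jobs of levels $L+1,\dots,L^*-1$.
2. For each active search whose level-$L^*$ cell is a single coin, weigh and report that coin.

---

### 3.3. Analysis

We first check that the subtraction in DECODE is possible in time.

**Lemma 7** *Suppose that $\tau(c,h)=\tau(c',h')$ with $h<h'$. Then $c'$ precedes $c$, and* FINISH$(c')$ *is called before* DECODE$(c,h)$.

**Proof** We have $c'=c-\mathbf e_h-\dots-\mathbf e_{h'-1}$, which precedes $c$. Also,

$$\tau(c',2L)=\tau(c,h)+\mathbf e_{h'}+\dots+\mathbf e_{2L-1},$$

which precedes $\tau(c,h)+\mathbf e_h=\tau(c,h+1)$. ■

**Error bound.** Call a coin *visible* if $|w_j|\ge1/16$. There are at most $256K$ visible coins. Let $\rho_i=2^{-\ell_i/8}$. A cell $T$ of level $i<L^*$ is

- *pure* if it has exactly one visible coin $j$, its *leader*, and $|a(P\setminus\{j\})|\le\rho_i$ for every piece $P$;
- *quiet* if it has no visible coin and $|a(T)|<1/4$;
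- *faulty* otherwise.

The next bound counts all cells, so it applies however the algorithm chooses among them.

**Lemma 8** *The expected number of faulty level-$i$ cells is at most $K2^{-\ell_i/2}$. So is the expected number of visible coins in these cells.*

For $i\le L$, call a search outside the first cohort *$i$-loud* if it is active after screening and some piece $P$, of a cell of level at most $i$ inside its root, has $|a(P)|>q_i^2\lambda$. As before, $\lambda$ is the scale of the preceding cohort.

**Lemma 9** *The expected number of $i$-loud searches is at most $2K2^{-\ell_i}$. The expected number of searches deactivated by screening is at most $K2^{-0.4\ell_1}$.*

Both lemmas are proved in Appendix B.

Put $\eta_i=q_i^{-3}$ for $i\le L$ and $\eta_i=0$ otherwise. A block of level $i<L^*$ in cohort $c$ *fails* if either of the following occurs:

- one of its searches is active at the start of level $i$ and has a faulty cell;
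- one of its estimates, in either job, has error greater than $\eta_i\Lambda_c$.

A block of level $L^*$ fails if one of its active searches has a cell with two or more coins.

**Lemma 10** *Suppose that a search passes the test of level $i$, and that no block of level at least $i$ containing it fails. Then its cells of levels $i,\dots,L^*-1$ are pure with a common leader, and the search reports this leader.*

**Proof** Write $\Lambda$ for the scale of the cohort. Every search in the same group that passes the test has $|a(T)|\ge(\kappa_i-\eta_i)\Lambda>1/4$. Its cell is neither quiet nor faulty, so it is pure.

If $b$ is bit $\ell_i+t$ of the leader of such a cell, then

$$|a(T^{(t)})-bu|\le2\rho_i+\eta_i\Lambda\le2q_i^{-3}\Lambda .$$

Lemma 5 applies with $\lambda=\Lambda/2$ and $\beta=2q_i^{-3}\Lambda$, because $24(Q_i+1)<q_i^2$. Our search therefore moves to the cell containing its leader.

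If $i+1=L^*$, that cell is a single coin, and the leader is reported. Otherwise the cell is not faulty, so it is pure with the same leader. Its estimate $u'$ satisfies

$$|u'|\ge\kappa_i\Lambda-2\rho_i-2\eta_i\Lambda\ge\kappa_{i+1}\Lambda,$$

since $\kappa_i-\kappa_{i+1}\ge1/(2\ell_i^2)\ge3\rho_i+2\eta_i$. The search passes the next test, and we continue inductively. ■

**Lemma 11** *Let $F_i$ be the number of failing blocks of level $i$, over all cohorts. Then $\mathrm EF_i\le2K2^{-\ell_i/2}$.*

**Proof** For $i=L^*$, the expected number of pairs of coins sharing a cell is at most $n^22^{-\ell_i}\le2^{-\ell_i/2}$. For $L<i<L^*$, the estimates are exact and Lemma 8 applies. We treat $i\le L$ by downward induction.

A block of level $k\le L$ takes part in $2M_k$ queries. Each query contains at most one block of each level, and the levels in one query differ by multiples of $R$.

Consider a level-$i$ block in a cohort of scale $\Lambda$. After the subtraction in DECODE, the perturbation of its spreads is $e^-+e^+$. Here $e^-$ comes from levels at most $i-R$, and $e^+$ from levels at least $i+R$. We list four bad events and bound the expected number of level-$i$ blocks affected by each.

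*(i) The block contains a faulty cell.* By Lemma 8, this affects at most $K2^{-\ell_i/2}$ blocks.

*(ii) The block shares a query with a lower-level block that contains an $i$-loud search.* By (2), the blocks of levels at most $i-R$ containing a given search take part in at most $2q_i$ queries. By Lemma 9, this affects at most $4q_iK2^{-\ell_i}$ blocks.

By Lemma 7, the lower-level blocks belong to later cohorts, so their values of $\lambda$ are at most $\Lambda$. If (ii) does not occur, (2) therefore gives $\|e^-\|_\infty\le q_i^3\Lambda$.

*(iii) For one of the spreads of the block, $\|e^-\|_\infty\le q_i^3\Lambda$, but $e^-$ changes an estimate by more than $\eta_i\Lambda/2$.* Condition on the history before this job is queried, and on the signs of the other jobs at the same time. This fixes $e^-$ and $\Lambda$, while the signs $D$ of the spread remain uniform. By (1), the probability is at most $2\exp(-q_i^2/8)$ per estimate. Level $i$ has $2U$ estimates, so this affects at most $K2^{-\ell_i}$ blocks.

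*(iv) The block shares a query with a block of level $i'\ge i+R$, one of whose searches lies in a failing block of some level $k\ge i'-1$.* A failing level-$k$ block has $M_k$ searches. For each of them, the blocks of levels at most $\min(k+1,L)$ containing it take part in at most

$$2\sum_{i'\le k+1}M_{i'}\le2^{0.03\ell_k}$$

queries. So one failing level-$k$ block affects at most $2^{0.04\ell_k}$ blocks of level $i$. This event requires $i+R\le L$, and hence $\ell_k\ge40\ell_i$. By the induction hypothesis, the expected number of affected blocks is at most

$$\sum_{k:\ \ell_k\ge40\ell_i}2K\,2^{-0.46\ell_k}\le K2^{-\ell_i}.$$

Suppose that (iv) does not occur. A search that is active in one of the higher-level jobs, say of level $i'$, has passed the test of level $i'-1$. By Lemma 10, its level-$i'$ cell is pure and it reports the leader. By Lemma 7, the leader is subtracted in time. What remains of its piece is at most $\rho_{i'}$ in absolute value. Hence

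$$\|e^+\|_\infty\le\sum_{i'>i}M_{i'}\rho_{i'}\le\eta_i\Lambda/2,$$

and $e^+$ changes each estimate by at most this amount.

A block avoiding all four events does not fail. The four bounds sum to at most $2K2^{-\ell_i/2}$. ■

Now consider a heavy coin whose root is not faulty. It is the leader of that root, and $|a(T)|\ge1-\rho_1>3/4$, so the search is initially active. Suppose that the search survives screening and lies in no failing block. It then passes the first test, because $|a(T)|\ge\Lambda_c$, and Lemma 10 shows that the coin is reported.

By Lemmas 8, 9 and 11, the expected number of unreported heavy coins is at most

$$K2^{-\ell_1/2}+K2^{-0.4\ell_1}+\sum_i2M_iK2^{-\ell_i/2}\le K2^{-\ell_1/3}\le\delta K .$$

**Query complexity.** Weighing the roots takes at most $U$ queries. Screening takes $\mathcal O(U\sum_{i\le L}1/\ell_i)=\mathcal O(U)$. The number of times is $|\mathcal C|\prod_h(1+2^{-h})\le3|\mathcal C|$, so the shared queries number at most $6RU$. The calls to FINISH take $\mathcal O(U\log n/\log K)$ queries in total.

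At most $U=\mathcal O(\delta^{-3}K)$ coins are reported, and all computations take polynomial time. This proves Proposition 6. ■

### 3.4. Removing the Threshold

The threshold will not be known in our applications. In addition, the coordinates will be divided into *segments*, and each query must stay inside one segment.

**Proposition 12** *For every $0<\alpha<1$ there is a constant $C$ such that the following holds for $0<\delta\le1/2$ and $K\ge\delta^{-C}$. Let $v$ have at most $K^{1-\alpha}$ segments, each of length at most $n$. A randomized polynomial time algorithm makes at most $\delta^{-C}\Gamma(K,n)$ signed queries, each inside a segment, and reports at most $\delta^{-C}K$ coordinates with their values. For every $\theta>0$ with $\Phi_\theta(v)\le K$, the expected number of unreported $\theta$-heavy coordinates is at most $\delta K$.*

**Proof** For each segment $v_g$ and each $k\ge0$ with $2^k\le200K$, take $\mathcal O(\log K)$ samples of the sum $Z$ in Lemma 4(b), with $p=2^{-k}$. This uses $\mathcal O(K)$ queries. Let $z_{g,k}\ge0$ be the least number that $|Z|$ exceeds in at most a $1/50$ fraction of the samples.

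By DKW, with probability at least $1-1/K$ all the empirical distribution functions of $|Z|$ are accurate to within $1/200$. In that case Lemma 4 gives

$$\Phi_{z_{g,k}}(v_g)<4\cdot2^k,\qquad\text{and}\qquad \Phi_\theta(v_g)\le2^k/100\ \Longrightarrow\ z_{g,k}\le\theta .\tag{3}$$

Let $K_g(\theta)$ be the least $2^k$ with $z_{g,k}\le\theta$, or $\infty$ if there is none. Compute the least $\theta^*\ge0$ with $\sum_gK_g(\theta^*)\le201K$. Apply Proposition 6 to each segment with threshold $\theta^*$, load bound $4K_g(\theta^*)+\lceil K^\alpha\rceil$ and parameter $\delta/2000$. These load bounds are at least $K^\alpha$ and sum to at most $806K$. This gives the stated numbers of queries and reports.

Suppose that (3) holds. Its first part shows that the load bounds are valid. If $\Phi_\theta(v)\le K$, its second part gives $K_g(\theta)\le200\Phi_\theta(v_g)+1$, and so $\theta^*\le\theta$. The expected number of unreported $\theta$-heavy coordinates is thus at most $806\delta K/2000+1\le\delta K$, where the term 1 accounts for the failure of (3). ■

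## 4. Graph Finding Algorithm

### 4.1. Isolating the Heavy Edges

Disjoint vertex sets $V_1,\dots,V_d$ define a tensor of weights $w_e$, indexed by $e\in V_1\times\dots\times V_d$. For vectors $x^i$ with entries in $\{-1,0,1\}$, the sum $\sum_ew_e\prod_ix^i_{e_i}$ costs at most $2^d$ cross-additive queries.

We reduce to coin weighing by hashing all but one of the sets $V_i$. The numbers of hash classes are chosen by a chain rule, as the rates are in the coding theorem of Slepian and Wolf (1973).

Let $d\ge2$ and $B=\lfloor K^{1/(6d^2)}\rfloor$, with $K$ large. A *shape* consists of an index $z\in[d]$ and numbers $s_i\in\{1,B,B^2,\dots\}$ for $i\ne z$, such that

$$\prod_{i\ne z}s_i\le B^{3d-2}K^{1-1/d}.$$

There are $\mathcal O(1)$ shapes. Given a shape, hash each $V_i$ with $i\neq z$ uniformly into $s_i$ classes. A *box* is a product of one class from each of these sets and one vertex of $V_z$.

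**Lemma 13** *Suppose that $\Phi_1(w)\le K$. For all but $d3^dK/B$ of the $1$-heavy entries $e$, there is a shape under which the other entries in the box of $e$ have expected load at most $2^d/B$.*

**Proof** Let $\mu(e)=\min(1,w_e^2)$. For $S\subseteq[d]$, let $\mu_S(e)$ be the sum of $\mu(e')$ over the entries $e'$ that agree with $e$ outside $S$. For $S\subseteq T$ and $i\notin T$, consider the inequality

$$\frac{\mu_{S\cup\{i\}}(e)}{\mu_S(e)}\le B\,\frac{\mu_{T\cup\{i\}}(e)}{\mu_T(e)} .\tag{4}$$

Draw $e$ with probability proportional to $\mu(e)$. Let $x$ be its $i$-th coordinate, $y$ its coordinates in $T\setminus S$, and $u$ its coordinates outside $T\cup\{i\}$. In terms of the marginal probabilities, the left fraction in (4) divided by the right fraction equals

$$\frac{P(y,u)P(x,u)}{P(x,y,u)P(u)} .$$

Its expectation is at most $\sum_{x,y,u}P(y,u)P(x,u)/P(u)=1$. By Markov's inequality, the entries violating (4) have load at most $K/B$. There are at most $d3^d$ choices of $(S,T,i)$.

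Fix a heavy entry $e$ satisfying every instance of (4), and omit it from the notation. Since $\mu_\emptyset=1$,

$$\mu_{[d]}=\prod_{i=1}^d\frac{\mu_{[i]}}{\mu_{[i-1]}}\le\prod_{i=1}^d\frac{B\,\mu_{[d]}}{\mu_{[d]\setminus\{i\}}} .$$

Hence some $z$ has $\mu_{[d]\setminus\{z\}}\le BK^{1-1/d}$. Relabel so that $z=d$.

For $i<d$, let $s_i$ be the least power of $B$ that is at least $B^2\mu_{[i]}/\mu_{[i-1]}$. Then $\prod_{i<d}s_i\le B^{3(d-1)}\mu_{[d-1]}$, so this is a shape. For $S\subseteq[d-1]$, (4) gives

$$\mu_S=\prod_{i\in S}\frac{\mu_{S\cap[i]}}{\mu_{S\cap[i-1]}}\le\prod_{i\in S}\frac{s_i}{B}.$$

An entry that differs from $e$ exactly on $S$ shares its box with probability $\prod_{i\in S}1/s_i$. Summing over non-empty $S$ bounds the expected load by $2^d/B$. ■

### 4.2. Finding Most Heavy Edges

**Proposition 14** *For every $d\ge1$ there is a constant $C$ such that the following holds for $0<\delta\le1/2$ and $K\ge\delta^{-C}$. Given a $d$-uniform hypergraph with weights $w$, a randomized polynomial time algorithm makes at most $\delta^{-C}\Gamma(K,n)$ cross-additive queries and reports edges with their exact weights. For every $\theta>0$ with $\Phi_\theta(w)\le K$, the expected number of unreported $\theta$-heavy edges is at most $\delta K$.*

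**Proof** For $d=1$ this is Proposition 12 with one segment. Let $d\ge2$. We first treat a tensor, performing the following steps for every shape.

1. Hash the vertices outside $V_z$ and give them independent uniform signs. The *value* of a box is the sum of its entries, each multiplied by the signs of its vertices outside $V_z$. Boxes with the same classes form a segment. A signed query inside a segment costs $\mathcal O(1)$ cross-additive queries.
2. Apply Proposition 12 to the box values, with $\alpha=1/(2d)$, load bound $4K/\delta$ and parameter $\delta^2$. Let $J\subseteq V_z$ be the set of vertices occurring in reported boxes.
3. Let $t_0=\lceil6+12\log n/\log B\rceil$. For each $i\ne z$ and $t\le t_0$, choose a fresh uniform map $h_{i,t}:V_i\to[B]$. It divides each box into $B$ sub-boxes. Apply Proposition 12, with the same parameters, to the values of the sub-boxes whose vertex in $V_z$ belongs to $J$. A segment now consists of the sub-boxes with the same classes and the same label in $[B]$.
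4. Consider each box reported in step 2. Its *digit* $(i,t)$ is the label of its reported sub-box of largest absolute value in run $(i,t)$, or an arbitrary label if there is none. For each $i\ne z$, choose the vertex of $V_i$ whose hash values match the most digits. Query and report the resulting entry.

Every run has at most $B^{3d}K^{1-1/d}\le K^{1-\alpha}$ segments, as required. For $C$ large, $|J|\le\delta^{-\mathcal O(1)}K\le K^2$. Each run in step 3 therefore costs $\delta^{-\mathcal O(1)}K$, and the total cost is $\delta^{-\mathcal O(1)}\Gamma(K,n)$.

For the analysis, scale so that $\theta=1$. We may assume that $B\ge\max(64,\,5d3^d/\delta)$. Lemma 13 assigns a shape to all but $\delta K$ heavy entries. Fix a shape and consider the entries assigned to it.

Call such an entry *exposed* in a run if its box has no other heavy entry, and the other entries contribute less than $1/2$ in absolute value to each sub-box of that box. In step 2 the only sub-box is the box itself. By Lemma 13 and Lemma 4(a), an entry is exposed with probability at least $1-5\cdot2^d/B\ge1-\delta$. Exposed entries lie in distinct $\frac12$-heavy sub-boxes, and each of these is the largest sub-box of its box.

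By Lemma 4(a), the vector of all sub-box values in a run has expected $\Phi_{1/2}$ at most $4K$. Restriction to $J$ cannot increase this load. The load bound is thus violated with probability at most $\delta$.

Say that a run *goes wrong* for $e$ if $e$ is not exposed, or if its sub-box takes part in the run and is not reported. There are at most $K$ heavy entries. The expected number for which a given run goes wrong is therefore at most

$$\delta K+\delta K+\delta^2\cdot4K/\delta=6\delta K .$$

For each $i$, Markov's inequality then bounds by $18\delta K$ the expected number of entries for which at least $t_0/3$ of the runs $(i,t)$ go wrong.

Some two vertices of $V_i$ agree in at least $t_0/3$ hash values with probability at most $n^22^{t_0}B^{-t_0/3}\le1/B$. Suppose that this happens for no $i$. Suppose also that step 2 does not go wrong for $e$, and that for each $i$ fewer than $t_0/3$ runs do. Then $e_i$ matches more than $2t_0/3$ digits, and every other vertex matches fewer than $2t_0/3$. So $e$ is reported.

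Summing over shapes, the expected number of unreported heavy entries is $\mathcal O(\delta K)$. Rescaling $\delta$ proves the claim for tensors.

For a hypergraph, take $s=\mathcal O(\log(1/\delta))$ independent uniform partitions of $[n]$ into $d$ parts. Except with probability $\delta/2$, a given edge has one vertex in each part of some partition. Apply the tensor algorithm to each partition with parameter $\delta/(2s)$. ■

### 4.3. Proofs of the Theorems

The last few heavy edges are found by the count sketch of Charikar et al. (2002).

**Lemma 15** *Let $1\le K\le n^{\mathcal O(1)}$. There is a polynomial time algorithm, using $\mathcal O(K^d\log(2K)\log n)$ cross-additive queries, with the following property. For every $\theta>0$ with $\Phi_\theta(w)\le K$, it reports all $\theta$-heavy edges and their weights with probability at least $1-\varepsilon/2$.*

**Proof** With probability at least $1-\varepsilon/4$, a family of $\mathcal O(\log(2K))$ random partitions places every heavy edge in one of the resulting tensors.

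For each tensor, hash every part into $\lceil100K\rceil$ classes, give the vertices random signs, and query every product of classes. After correcting for sign, the product containing $e$ gives an estimate of $w_e$. By Lemma 4(a), its error is less than $\theta/4$ with probability at least $0.84$. Medians over $\mathcal O(\log n)$ repetitions achieve this accuracy for all entries of all the tensors, with probability at least $1-\varepsilon/4$.

Every heavy entry then has an estimate of absolute value at least $3\theta/4$. Every entry with such an estimate is $\theta/2$-heavy, so there are at most $4K$ of them. It suffices to query the $\lceil4K\rceil$ entries with the largest estimates in each tensor. ■

**Proof of Theorems 1 and 2** We use rounds with geometrically decreasing budgets, as in Gilbert et al. (2012). Put

$$K_0=m+\frac{2m}{\varepsilon},\qquad \delta_t=\frac{\varepsilon}{40(t+1)^2},\qquad K_{t+1}=\Big(\frac14+\delta_t\Big)K_t .$$

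Then $\sum_t\delta_t\le\varepsilon/24$ and $K_t\le2K_04^{-t}$. Let $t^*$ be the first $t$ with $K_t\le m^{1/(2d)}$. If $m$ exceeds a suitable constant, then $K_t\ge\delta_t^{-2C}$ for all $t<t^*$. For smaller $m$, put $t^*=0$ instead.

In round $t<t^*$, apply Proposition 14 with parameters $K_t$ and $\delta_t^2$ to the edges not yet reported. Queries on this residual hypergraph are answered by subtracting the known weights. Then apply Lemma 15 to the residual with $K=K_{t^*}$. Output the $m$ reported edges of largest absolute weight, or all of them if there are fewer.

Since $\sum_t(t+1)^{4C}4^{-t}$ converges and $\log K_t=\Omega(\log m)$, the rounds use $\mathcal O(m\log n/\log m)$ queries. The last step uses $\mathcal O(\sqrt m\log m\log n)$ queries, which is within the same bound.

For the analysis, let $\theta_t=2^t\theta_0$, with $\theta_0$ chosen as follows. If $w$ has more than $K_0$ edges, choose $\theta_0$ by continuity so that $\Phi_{\theta_0}(w)=K_0$. Otherwise choose it so small that every edge is $\theta_{t^*}$-heavy.

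Suppose that the residual has $\Phi_{\theta_t}\le K_t$ before round $t$. With probability at least $1-\delta_t$, at most $\delta_tK_t$ of its $\theta_t$-heavy edges remain after the round. Doubling the threshold divides the load of every other edge by four, so the new residual has $\Phi_{\theta_{t+1}}\le K_{t+1}$. With probability at least $1-\varepsilon$, all rounds and the last step succeed. Then no $\theta_{t^*}$-heavy edge is left unreported.

If $w$ has at most $K_0$ edges, all of them have been reported. Otherwise, for each $0<p\le2$,

$$K_0\le m+\mathrm{Err}_p(w)/\theta_0^p,\qquad\text{so}\qquad\theta_0^p\le\frac{\varepsilon\,\mathrm{Err}_p(w)}{2m}.$$

At most $\delta_tK_t$ unreported edges have absolute weight in $[\theta_t,\theta_{t+1})$. Thus every set $S$ of at most $m$ unreported edges satisfies

$$\sum_{e\in S}|w_e|^p\le m\theta_0^p+\sum_{t<t^*}\delta_tK_t\theta_{t+1}^p\le\Big(m+8K_0\sum_t\delta_t\Big)\theta_0^p\le\varepsilon\,\mathrm{Err}_p(w).\tag{5}$$

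Take $S$ to be the unreported edges among the $m$ largest. The output carries at least as much $p$-th power weight as the reported edges among those $m$. Its error is therefore at most $(1+\varepsilon)\mathrm{Err}_p(w)$. ■

**Proof of Theorem 3** Write $f=c+\sum_ib_ix_i+\sum_{i<j}w_{ij}x_ix_j$. Let $x^S$ be the point that equals $-1$ exactly on $S$, and let $f_1(x)=(f(x)-f(-x))/2$. For disjoint $S$ and $T$,

$$f_1(x^\emptyset)-f_1(x^S)=2\sum_{i\in S}b_i,$$

$$f(x^\emptyset)-f(x^S)-f(x^T)+f(x^{S\cup T})=4\sum_{i\in S,\,j\in T}w_{ij}.$$

We can therefore run the algorithms above on $b$ and on $w$, with $\varepsilon/4$ in place of $\varepsilon$. Let $g_0$ consist of the $m$ largest terms reported in the two runs.

By Parseval's identity, the optimum in Problem 3 is $\mathrm{OPT}=\mathrm{Err}_2((b,w))\ge\mathrm{Err}_2(b)+\mathrm{Err}_2(w)$. Applying (5) to both vectors shows that $f-g_0$ has variance at most $(1+\varepsilon/4)\mathrm{OPT}$, with probability at least $1-\varepsilon/2$.

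Its mean is $c$. Let $\hat c$ be the average of $f-g_0$ at $\mathcal O(\varepsilon^{-2})$ random points. By Chebyshev's inequality, $(\hat c-c)^2\le\varepsilon\,\mathrm{OPT}/2$ with probability at least $1-\varepsilon/2$. Output $g_0+\hat c$. ■

## Appendix A. Proofs of Lemmas 4 and 5

**Proof of Lemma 4** Call $j$ large if $|w_j|>\theta$, and let $Z'$ be the part of $Z$ coming from the other coordinates.

(a) The quantity $\min(1,Z^2/\theta^2)$ is at most $Z'^2/\theta^2$ plus the number of large $j$ with $\xi_j\ne0$. Take expectations and use orthogonality.

(b) Suppose first that there are at least $2/p$ large coordinates. With probability at least $1-e^{-2}$, one of them has $\xi_j\ne0$. Given everything except its sign, $|Z|\ge|w_j|>\theta$ with probability at least $1/2$.

Otherwise $\theta>0$, and $Z'$ has variance $V\ge2\theta^2$. Its fourth moment is at most $3V^2+\theta^2V\le4V^2$. The Paley–Zygmund inequality gives $\Pr[Z'^2>V/2]\ge1/16$. Since $Z-Z'$ is symmetric and independent of $Z'$, we have $|Z|\ge|Z'|$ with conditional probability at least $1/2$. ■

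**Proof of Lemma 5** Index the rows by $x\in\{-1,1\}^\nu$, and let $\chi_S(x)=\prod_{i\in S}x_i$. For $S\subseteq[\nu]$ and even $k$ with $0\le k\le|S|$, let $S_k$ be the first $k$ elements of $S$. Define the column

$$g_{S,k}(x)=\chi_S(x)\prod_{i\in S_k}\frac{1+x_i}2=2^{-k}\sum_{I\subseteq S_k}\chi_{S\setminus I}(x).$$

Its entries lie in $\{-1,0,1\}$. Its Fourier coefficients vanish outside the subsets of $S$, and its coefficient at $S$ is $2^{-k}$.

There are at least $\sum_S|S|/2=\nu q/4$ such columns. Order them by non-increasing $|S|$, keeping those with the same $S$ consecutive and in increasing order of $k$. Let $A$ consist of the first $Q$ columns, $g_1,\dots,g_Q$.

Suppose that $b_1,\dots,b_{s-1}$ are known and that $g_s=g_{S,k}$. The Fourier coefficient $\hat z(S)=q^{-1}\sum_xz_x\chi_S(x)$ differs from $\sum_t\hat g_t(S)b_tu_t$ by at most $(Q+1)\beta$. The only later columns with a non-zero coefficient at $S$ are $g_{S,k+2},g_{S,k+4},\dots$. Therefore the computable number

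$$X=2^k\Big(\hat z(S)-\sum_{t<s}\hat g_t(S)b_tu_t\Big)$$

satisfies

$$|X-b_su_s|\le|u_s|\sum_{t\ge1}4^{-t}+q(Q+1)\beta<|u_s|/2 .$$

Thus $b_s=1$ exactly when $|X|>|u_s|/2$. ■

## Appendix B. Proofs of Lemmas 8 and 9

**Proof of Lemma 8** Write $\ell=\ell_i$. A coin lies in a given level-$i$ cell with probability $2^{-\ell}/K$.

Fix a visible coin $j$ and condition on its address. Another visible coin shares its cell with probability at most $256\cdot2^{-\ell}$. The cell has at most $\ell$ pieces. For each piece $P$, Lemma 4(a) gives

$$\Pr[|a(P\setminus\{j\})|>\rho_i]\le\rho_i^{-2}2^{-\ell}=2^{-3\ell/4}.$$

The expected number of visible coins in faulty cells is thus $\mathcal O(K\ell2^{-3\ell/4})$. This also bounds the expected number of faulty cells that contain a visible coin.

In a fixed cell, the invisible coins contribute a sum of independent centered terms bounded by $1/16$, with variance at most $2^{-\ell}$. By Bennett's inequality, this sum reaches $1/4$ in absolute value with probability at most $2(64e\,2^{-\ell})^4$. There are $K2^\ell$ cells, so the expected number of faulty cells without a visible coin is $\mathcal O(K2^{-3\ell})$. Both claims follow. ■

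**Proof of Lemma 9** Call a root *$i$-wild* if either of the following holds:

- its load is at least $\ell_i/256$;
- in some piece of a cell of level at most $i$ inside it, the invisible coins sum to at least $\ell_i$ in absolute value.

A root has expected load at most $2^{-\ell_1}$. By the Chernoff and Bennett bounds, each individual event above has probability at most $2^{-5\ell_i}$. There are at most $K2^{2\ell_i}$ such events over all roots. So the expected number of $i$-wild roots is at most $K2^{-\ell_i}$. A root that is not $i$-wild has fewer than $\ell_i$ visible coins, and the squared weights of its invisible coins sum to less than $\ell_i$.

Put $q_0=2$. Call a search outside the first cohort *$i$-hidden* if it is active after stage $i$ of screening and its root contains a coin with $|w_j|>q_i\lambda$. Stage 0 means the start of screening.

A 0-hidden search has $|a(T)|\le\lambda$ and a coin exceeding $2\lambda$, so its root is faulty. By Lemma 8, the expected number of 0-hidden searches is at most $K2^{-\ell_1/2}$.

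For $i\ge1$, each screening query containing such a coin exceeds $q_i\lambda$ in absolute value with probability at least $1/2$. The expected number of $i$-hidden searches is therefore at most $U2^{-3\ell_i}\le K2^{-\ell_i}$.

If a search survives screening and is neither $i$-wild nor $i$-hidden, all the pieces in the definition of loudness satisfy

$$|a(P)|\le\ell_iq_i\lambda+\ell_i\le q_i^2\lambda .$$

This proves the first claim.

For the second claim, consider a batch in stage $i$ with no $i$-wild root and no $(i-1)$-hidden search. The squared weights in its active roots sum to at most $2\ell_i^3q_{i-1}^2\lambda^2$. We have $q_i/q_{i-1}=2^{\Omega(\ell_i)}$ for $i\le L$. By Hoeffding's inequality, each query deactivates this batch with probability at most

$$2\exp\Big(-\frac{(q_i/q_{i-1})^2}{4\ell_i^3}\Big)\le2^{-4\ell_i}.$$

For every $i\ge1$, the expected number of $(i-1)$-hidden searches is at most $K2^{-\ell_i/2}$. Hence the expected number of searches deactivated in stage $i$ is at most

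$$\ell_i^2K\big(2^{-\ell_i}+2^{-\ell_i/2}\big)+3\ell_iU2^{-4\ell_i}\le3\ell_i^2K2^{-\ell_i/2}.$$

The sum over $i$ is at most $K2^{-0.4\ell_1}$. ■
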